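\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Self-Consistent Associative Retrieval: From Many Memories to Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the context-gated associative memory of Choraria et al., gates bias retrieval and retrieval feeds back into the gates. Their main theorem says that this loop is a contraction, and so has a unique fixed point, when $\beta\lambda^2<2\eta_{\min}(\alpha)$. Existing proofs bound the spectrum of a state-dependent matrix, either the Jacobian of softmax or the Hessian of entropy. We prove the full theorem with neither. Given two retrieval distributions, we merge the memories into those that gain probability and those that do not, and compare the log-odds of the two groups. The only calculus required is the scalar estimate $\int_a^b \frac{d\theta}{\theta(1-\theta)}>4(b-a)$ for $0<a<b<1$. The same estimate leads to the exact coupling strength up to which the fixed point is unique for all inputs.
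\end{abstract}

\section{Introduction}

Associative memories describe recall as relaxation to a fixed point (\cite{hopfield,krotov}), and in modern Hopfield networks the nonlinearity driving this relaxation is a softmax (\cite{ramsauer}). Choraria, Gerogiannis, Jayaraman, Mani and Varshney \cite{choraria} couple such a network to a layer of gates driven by an external context. Their central result, the Self-consistent Retrieval theorem (Theorem~3.4 of \cite{choraria}, stated formally in their Appendix~C.4), reduces the equilibria of the coupled layers to the fixed points of one softmax map. It then shows that this map is a Euclidean contraction under weak coupling.

The reduction is a substitution. The substance of the theorem is the contraction constant, which requires the sharp bound on how far softmax can move when its scores change. That bound is approached when just two memories compete, yet it is usually proved by differentiating in all $N$ coordinates. Here we pass to two competitors at the outset. This has two benefits:

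\begin{enumerate}
\item \textbf{A One-Variable Proof:} We prove the theorem with the original hypotheses, norm and constant. The proof uses no Jacobian, Hessian, variance inequality or multivariable calculus. The only theorem it quotes is Banach's contraction principle.
\item \textbf{The Exact Threshold:} As a by-product, we obtain a necessary and sufficient condition for uniqueness at every input. It can allow values of $\beta\lambda^2$ that are larger by a factor of order $N$. The proof of the main theorem does not depend on this addition.
\end{enumerate}

\section{Related Work}

\textbf{Proofs through the Softmax Jacobian.} The proof in \cite{choraria} reads the Jacobian $\beta(\mathrm{diag}(p)-pp^\top)$ as a covariance matrix, bounds its norm by Popoviciu's inequality, and integrates along a segment. The same argument appears in \cite{alpay}, and in Wang's treatment of general affine softmax maps (\cite{wang}). The matrix bound goes back to B\"ohning \cite{bohning}. The shortest variant we know is the Euclidean case of Nair's argument (\cite{nair}): the Jacobian has absolute row and column sums $2\beta p_i(1-p_i)\le\beta/2$, and these control its operator norm. Our proof keeps the scalar inequality $\theta(1-\theta)\le\frac14$ from this variant, but never forms the matrix.

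\textbf{Proofs through Entropy.} Wang \cite{wang} also proves uniqueness by identifying fixed points with the constrained critical points of an entropy-regularized potential, and bounding the Hessian of that potential. This gives uniqueness without the contraction statement. Like that argument, ours separates a zero-sum vector into its positive and negative parts.

\textbf{Total Variation \& Odds Ratios.} Our ingredients are classical. Merging outcomes into two groups is borrowed from the textbook proof of Pinsker's inequality (\cite{cover}). The intermediate inequality \eqref{eq:mass} below is a weak form of the bound $\mathrm{TV}\le\tanh(\mathcal H/4)$ between total variation and Hilbert's projective metric (\cite[Theorem~5.1]{cohen}; see also \cite{reeb}, and \cite{somasundaram} for its use with softmax). Estimates of this kind also underlie Dobrushin's uniqueness criterion (\cite{simon,georgii}). We assume none of these results, and we claim no new softmax inequality. Our contribution is the observation that a direct two-group computation already yields the sharp Euclidean constant, and hence the whole theorem.

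\section{Theory}

\subsection{Construction}

We recall the part of the model in \cite{choraria} that the theorem concerns. Let $G$ be the Gram matrix of unit-norm memories $\zeta^1,\dots,\zeta^N$. For a penalization strength $\alpha\ge0$, the \textbf{gate operator} is the symmetric matrix $A(\alpha)=(1-\alpha)I+\alpha G$, whose smallest eigenvalue is denoted $\eta_{\min}(\alpha)$. The context $c$ and query $q$ are held fixed. They enter only through the vectors $u=W_{h_1}c$ and $b=(\langle\zeta^\mu,q\rangle)_{\mu=1}^N$, where $W_{h_1}$ is the context-to-gate weight matrix. We allow arbitrary $u,b\in\mathbb R^N$.

For $\beta>0$, write $\sigma(x)_k=e^{\beta x_k}/\sum_l e^{\beta x_l}$ for the softmax, which takes values in the probability simplex $\Delta_N$. With coupling $\lambda>0$ and time constants $\tau_s,\tau_r>0$, the \textbf{gate-retrieval subsystem} for $s,r\in\mathbb R^N$ is
\begin{equation}\label{eq:system}
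\tau_s\,\dot s=u-A(\alpha)s+\lambda\,\sigma(r),
\qquad
\tau_r\,\dot r=b+\lambda s-r .
\end{equation}

\subsection{Analysis}

We begin with the main theorem, including the contraction claim from its formal version in \cite{choraria}.

\begin{theorem}[Self-consistent Retrieval; \cite{choraria}]\label{thm:main}
Let $A(\alpha)$ be positive definite, let $\lambda>0$, and define $\Phi:\Delta_N\to\Delta_N$ by
\[
\Phi(p)=\sigma\bigl(b+\lambda A(\alpha)^{-1}u+\lambda^2A(\alpha)^{-1}p\bigr).
\]

\textbf{(i) Correspondence.} A pair $(s^*,r^*)$ is a fixed point of \eqref{eq:system} if and only if
\begin{equation}\label{eq:fixed}
s^*=A(\alpha)^{-1}(u+\lambda p^*),\qquad
r^*=b+\lambda A(\alpha)^{-1}u+\lambda^2A(\alpha)^{-1}p^*
\end{equation}
for a fixed point $p^*$ of $\Phi$. In that case $p^*=\sigma(r^*)$.

\textbf{(ii) Contraction.} For all $p,p'\in\Delta_N$,
\[
\|\Phi(p)-\Phi(p')\|_2\le\frac{\beta\lambda^2}{2\eta_{\min}(\alpha)}\,\|p-p'\|_2 .
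\]
If $\frac{\beta\lambda^2}{2\eta_{\min}(\alpha)}<1$, then $\Phi$ is a contraction and \eqref{eq:system} has exactly one fixed point.
\end{theorem}

The complete proof is in Appendix~\ref{app:main}. It follows a single number: the probability mass $\delta$ that passes from the losing memories to the gaining ones when the scores change by a vector $z$. This number satisfies
\begin{equation}\label{eq:chain}
\frac{1}{\sqrt2}\,\|\sigma(y+z)-\sigma(y)\|_2
\;\le\;
\underbrace{\delta\;\le\;\frac\beta4\Bigl(\max_k z_k-\min_k z_k\Bigr)}_{\text{log-odds of two groups}}
\;\le\;\frac{\beta\sqrt2}{4}\,\|z\|_2 .
\end{equation}
The middle step holds because the log-odds of the gaining group rise by at most $\beta(\max_k z_k-\min_k z_k)$, and a probability moves at most a quarter as far as its log-odds. The outer steps are elementary comparisons of norms. The constant $\frac12$ in the theorem thus appears as $\sqrt2\cdot\frac14\cdot\sqrt2$.

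Next, we ask what the middle step gives by itself. The outer steps serve only to express the result in the Euclidean norm, which uniqueness does not require. Without them, the relevant measure of feedback is
\[
\rho(\alpha):=\max_{i,j}\,(e_i-e_j)^\top A(\alpha)^{-1}(e_i-e_j)\;\le\;\frac{2}{\eta_{\min}(\alpha)},
\]
where $e_1,\dots,e_N$ is the standard basis.

\begin{theorem}[Exact Threshold]\label{thm:exact}
Let $A(\alpha)$ be positive definite, let $\lambda>0$, and fix $u$. The subsystem \eqref{eq:system} has exactly one fixed point for every $b\in\mathbb R^N$ if and only if $\beta\lambda^2\rho(\alpha)\le4$.
\end{theorem}

We prove this in Appendix~\ref{app:exact}. It extends the familiar two-action threshold (see \cite{wang}) to $N$ memories, and shows that the most strongly amplified \emph{pair} determines when uniqueness can fail.

The gain over the spectral condition can be large. Let $N$ be even, let $w\in\{\pm1\}^N$ have zero sum, and take $\alpha=1$ and $G=(1+\frac1N)I-\frac1Nww^\top$. This matrix is positive definite with unit diagonal, so it is a valid Gram matrix. Here $\eta_{\min}=1/N$, while $A(1)^{-1}\preceq I+ww^\top$ gives $\rho\le6$. Theorem~\ref{thm:main} certifies uniqueness for $\beta\lambda^2<2/N$. Restricting to zero-sum directions as in \cite{wang} does not help, because $w$ is such a direction. Theorem~\ref{thm:exact} certifies uniqueness for all $\beta\lambda^2\le2/3$.

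\section{Discussion}

We have derived the self-consistent retrieval theorem from a comparison between two groups of memories. Even the shortest Jacobian proof needs three multivariable facts in addition to $\theta(1-\theta)\le\frac14$: the formula for the derivative of softmax, a bound on the spectral norm by row and column sums, and the mean value inequality for vector-valued maps. The present proof needs none of them. It sums the defining formula of softmax over two sets and evaluates one scalar integral. Its intermediate estimate also retains enough information to reach the exact uniqueness threshold, which the spectral bound does not.

\textbf{Limitations and Future Work.} Like the original theorem, our results hold the context and query fixed, and do not address the four-layer system in which these also evolve. The necessity part of Theorem~\ref{thm:exact} lets $b$ range over all of $\mathbb R^N$. Every such $b$ comes from a query when the memories are linearly independent. For dependent memories the condition remains sufficient, but we have not determined the exact threshold over realizable queries.

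\appendix

\section{Theoretical Proofs}

Throughout, we abbreviate $A=A(\alpha)$, $\eta_{\min}=\eta_{\min}(\alpha)$ and $\rho=\rho(\alpha)$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first establish the chain \eqref{eq:chain}.

\begin{lemma}\label{lem:two}
For all $y,z\in\mathbb R^N$, we have $\|\sigma(y+z)-\sigma(y)\|_2\le\frac\beta2\|z\|_2$.
\end{lemma}

\begin{proof}
Let $p=\sigma(y+z)$ and $p'=\sigma(y)$, and assume $p\ne p'$. Let $P$ and $P'$ be the masses that $p$ and $p'$ give to $S=\{k:p_k>p'_k\}$, and put $\delta=P-P'$. Both vectors are positive and sum to one, so $0<P'<P<1$.

Let $z_i$ and $z_j$ be the largest and smallest entries of $z$. By the definition of softmax, $p_k=Ce^{\beta z_k}p'_k$ with $C>0$ independent of $k$. Summing over $S$ and over its complement gives
\[
P\le Ce^{\beta z_i}P',\qquad 1-P\ge Ce^{\beta z_j}(1-P').
\]
Since $\theta(1-\theta)<\frac14$ for $\theta\ne\frac12$, it follows that
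\begin{equation}\label{eq:mass}
4\delta<\int_{P'}^{P}\frac{d\theta}{\theta(1-\theta)}
=\ln\frac{P}{P'}-\ln\frac{1-P}{1-P'}\le\beta(z_i-z_j).
\end{equation}
The positive entries of $p-p'$ sum to $\delta$ and the negative entries sum to $-\delta$, so the squares in each group sum to at most $\delta^2$. Also, $z_i-z_j=(e_i-e_j)^\top z\le\sqrt2\,\|z\|_2$. Therefore
\[
\|p-p'\|_2\le\sqrt2\,\delta\le\frac{\sqrt2\,\beta}{4}(z_i-z_j)\le\frac\beta2\|z\|_2. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{(i)} The fixed-point equations of \eqref{eq:system} are $As^*=u+\lambda\sigma(r^*)$ and $r^*=b+\lambda s^*$. Suppose they hold, and put $p^*=\sigma(r^*)$. Solving the first for $s^*$ and substituting into the second gives \eqref{eq:fixed}, so $\Phi(p^*)=\sigma(r^*)=p^*$. Conversely, let $p^*=\Phi(p^*)$ and define $(s^*,r^*)$ by \eqref{eq:fixed}. Then $\sigma(r^*)=\Phi(p^*)=p^*$, and both equations hold.

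\textbf{(ii)} Lemma~\ref{lem:two} with $z=\lambda^2A^{-1}(p-p')$ gives
\[
\|\Phi(p)-\Phi(p')\|_2\le\frac{\beta\lambda^2}{2}\|A^{-1}(p-p')\|_2
\le\frac{\beta\lambda^2}{2\eta_{\min}}\|p-p'\|_2 .
\]
By Banach's principle, a contraction of a nonempty complete metric space has exactly one fixed point. When $\beta\lambda^2<2\eta_{\min}$, this applies to $\Phi$ on the closed set $\Delta_N$. By (i), the subsystem then has exactly one fixed point.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

For this additional result we use Brouwer's theorem: every continuous self-map of a nonempty compact convex subset of $\mathbb R^N$ has a fixed point.

\begin{proof}
Put $\kappa=\beta\lambda^2\rho/4$. By Theorem~\ref{thm:main}(i), it suffices to count the fixed points of $\Phi$. Brouwer's theorem gives at least one.

\textbf{Uniqueness ($\kappa\le1$).} Suppose $p\ne p'$ are fixed points. They are softmax outputs whose scores differ by $z=\lambda^2A^{-1}(p-p')$, so \eqref{eq:mass} holds with $\delta=\frac12\|p-p'\|_1>0$. Write the positive and negative parts of $p-p'$ as $\delta\pi$ and $\delta\pi'$, where $\pi,\pi'\in\Delta_N$. Then $p-p'=\delta\sum_{k,l}\pi_k\pi'_l(e_k-e_l)$. The Cauchy--Schwarz inequality for the inner product defined by $A^{-1}$ gives
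\[
z_i-z_j=\lambda^2\delta\sum_{k,l}\pi_k\pi'_l\,(e_i-e_j)^\top A^{-1}(e_k-e_l)\le\lambda^2\rho\,\delta .
\]
Now \eqref{eq:mass} yields $\delta<\kappa\delta$, a contradiction.

\textbf{Non-uniqueness ($\kappa>1$).} Let $v=e_i-e_j$ attain the maximum defining $\rho$, and set
\[
m=\tfrac12(e_i+e_j),\qquad \ell(p)=\tfrac12\beta\lambda^2\,v^\top A^{-1}(p-m).
\]
Then $\ell(m+\frac\theta2v)=\kappa\theta$ for every real $\theta$. For $K>0$, choose
\[
b=-\lambda A^{-1}u-\lambda^2A^{-1}m-K\sum_{k\ne i,j}e_k .
\]
In the scores defining $\Phi(p)$, entries $i$ and $j$ do not depend on $K$, and their difference is $2\ell(p)/\beta$. All other entries tend to $-\infty$ as $K\to\infty$, uniformly in $p\in\Delta_N$. Hence, uniformly on $\Delta_N$,
\[
\Phi(p)\to m+\tfrac12\tanh(\ell(p))\,v,
\qquad
\ell(\Phi(p))\to\kappa\tanh\ell(p).
\]
Since $\kappa>1$, there is an $\varepsilon\in(0,\kappa)$ with $\kappa\tanh\varepsilon>\varepsilon$. For large $K$, the map $\Phi$ therefore sends each of the sets
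\[
\{p\in\Delta_N:\ell(p)\ge\varepsilon\}
\qquad\text{and}\qquad
\{p\in\Delta_N:\ell(p)\le-\varepsilon\}
\]
into itself. These sets are disjoint, compact and convex, and they contain $e_i$ and $e_j$ respectively. By Brouwer's theorem, each contains a fixed point of $\Phi$.
\end{proof}

\end{document}
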